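# A strict positive real lemma for nonlinear port-Hamiltonian systems and their linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear system is port-Hamiltonian in the sense of Beattie, Mehrmann, Xu and Zwart if all its linearizations are port-Hamiltonian with respect to the Hessian of one Hamiltonian. A realization theorem for this structure is derived. It is shown that every smooth, incrementally exponentially stable, strictly incrementally passive system with inputs in a compact ball has exactly the same response from rest as a finite-dimensional system with this structure. The state domain is convex, the Hamiltonian is strictly convex, and the same Hamiltonian puts the nonlinear system itself into port-Hamiltonian form. A change of coordinates does not suffice in general, and the construction adds states. As a consequence, such systems approximate, on finite time intervals, every time-invariant operator that is incrementally passive in scattering variables.

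## 1 Introduction

Energy based modeling describes a physical component by a *port-Hamiltonian (pH) system*

$$
\dot x=(J-R)\nabla\mathcal H(x)+(B-P)u,\qquad y=(B+P)^T\nabla\mathcal H(x)+(S+N)u, \tag{1}
$$

where $J,N$ are skew-symmetric and $\begin{bmatrix}R&P\\P^T&S\end{bmatrix}$ is symmetric positive semidefinite. Simulation and control also use the linearizations of a model along its trajectories. For such time-varying systems, Beattie, Mehrmann, Xu and Zwart [4] introduced the *port-Hamiltonian descriptor systems (pHDAEs)*

$$
E\dot x=[(J-R)Q-EK]x+(B-P)u,\qquad y=(B+P)^TQx+(S+N)u. \tag{2}
$$

Here $S=S^T$, $N=-N^T$, $Q^TE=E^TQ\ge0$, and

$$
\frac{d}{dt}(Q^TE)=Q^T(EK-JQ)+(EK-JQ)^TQ,\qquad
\begin{bmatrix}Q^TRQ&Q^TP\\P^TQ&S\end{bmatrix}\ge0 .
$$

In [4, Section 4] a nonlinear system is called port-Hamiltonian if its linearizations have the form (2) with $E^TQ=\nabla^2\mathcal H(x(t))$.

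It is natural to ask which port behaviors can be modeled in this way. A necessary condition is *incremental passivity*: the difference of any two responses from rest has nonnegative supply. A converse faces three difficulties.

- Passivity of a linearization gives a storage matrix that depends on the whole trajectory, whereas the definition asks for a function of the present state.
- This function must be a Hessian. In dimension greater than two, a generic Riemannian metric is not a Hessian in any coordinates [1].
- To deserve its name, the Hamiltonian should also satisfy the power balance of the nonlinear system, as in (1).

Our main result, Theorem 14, overcomes all three. It concerns smooth, incrementally exponentially stable systems with inputs in a compact ball. Such a system is strictly incrementally passive if and only if its response from rest is that of a system with bounded reachable set which satisfies both (1) and the definition of [4], with strict dissipation and one strictly convex Hamiltonian on a convex domain. The coefficients in (1) may depend on state and input. The second result, Theorem 16, assumes no state space model, smoothness, stability or strictness. It identifies the limits of these pH systems, in scattering variables, as exactly the time-invariant incrementally passive operators.

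For linear systems the passage from passivity to an energy based realization is classical [2, 20]; see [8, 17] for recent time-varying results. Nonlinear pHDAEs are also defined through the power balance or the underlying geometric structure [15, 16]. Passivity of all linearizations with a state-dependent storage matrix is known as *differential passivity* [10, 18], and it implies incremental passivity [19]. The relation of both notions to pH systems defined by monotone relations is studied in [6]. These nonlinear results start from a given storage matrix or structure. To our knowledge, the converse proved here is new.

Several tools in the proof are known. They are the required supply and available storage [20], converse Lyapunov constructions and their smoothing [3, 13], the Lyapunov–Metzler inequalities of switched systems [11], and the decrease of Fisher information under Markov evolution [7]. The idea of realizing a metric inside a larger statistical model appears, without dynamics, in [12]. The new step is to replace the storage matrices of the linearizations by the lower envelope of finitely many Hessians. These are then merged into one Hessian by adding the distribution of a Markov chain to the state.

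The paper is organized as follows. Section 2 defines the model class and gives examples. Section 3 constructs storage matrices for the linearizations, and Section 4 replaces them by Hessians. The realization theorem and an application to the regularization of pHDAEs are in Section 5. Section 6 treats systems without a state space model.

## 2 Hessian port-Hamiltonian systems

Throughout, $\mathbb U$ is either $\mathbb R^m$ or a compact ball in $\mathbb R^m$ centered at the origin. An *input* is a locally bounded measurable function $u:[0,\infty)\to\mathbb U$. Smooth means $C^\infty$, and on a closed set it means that there is a smooth extension. We write $\|\cdot\|$ for the norm of $L^2(0,T)$, $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and $|\cdot|$ for the Euclidean and Frobenius norms. Constants $C$ may change from line to line but do not depend on $T$ or on the input.

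We consider systems

$$
\dot z=f(z,u),\qquad y=g(z,u), \tag{3}
$$

with $z\in\mathbb R^n$, $y\in\mathbb R^m$, and smooth $f,g$ that vanish at $(0,0)$. The *response* to an input is the output for $z(0)=0$, and the *reachable set* consists of the states attained from $z(0)=0$. The *supply* is either

$$
s(u,y)=u^Ty\qquad\text{or}\qquad s(u,y)=|u|^2-|y|^2 .
$$

The second is called the *scattering supply*.

**Definition 1.** System (3) is *incrementally dissipative* if there is $\mu\ge0$ such that

$$
\int_0^Ts(u-\tilde u,y-\tilde y)\,dt\ge\mu\|u-\tilde u\|^2 \tag{4}
$$

for all $T$ and all inputs $u,\tilde u$ with responses $y,\tilde y$. It is *strictly* incrementally dissipative if one can take $\mu>0$. For $s=u^Ty$ we say *passive* instead of dissipative.

The linearization of (3) along a trajectory is

$$
\dot\zeta=f_z\zeta+f_uv,\qquad \eta=g_z\zeta+g_uv .
$$

For symmetric matrices $Q,Q'$, let $W(z,u;Q,Q')$ be the symmetric matrix of the quadratic form

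$$
(\zeta,v)\mapsto s(v,\eta)-\zeta^TQ(f_z\zeta+f_uv)-\tfrac12\zeta^TQ'\zeta . \tag{5}
$$

For a matrix function $Q(z)$ put $W[Q](z,u)=W(z,u;Q(z),\partial_fQ)$, where $\partial_f$ is the derivative in the direction $f(z,u)$. Along the linearization,

$$
\frac{d}{dt}\,\tfrac12\zeta^TQ(z)\zeta=s(v,\eta)-\begin{bmatrix}\zeta\\v\end{bmatrix}^TW[Q]\begin{bmatrix}\zeta\\v\end{bmatrix}. \tag{6}
$$

Thus, if $Q$ is transformed as a Riemannian metric, the quadratic form $W[Q]$ is independent of the state coordinates.

**Definition 2.** Let $\mathbb X$ be a closed convex neighborhood of the origin. Suppose that (3) is given on $\mathbb X\times\mathbb U$, and that solutions starting in $\mathbb X$ exist and stay in $\mathbb X$ for all $t\ge0$. The system is *Hessian dissipative* with smooth *Hamiltonian* $\mathcal H:\mathbb X\to\mathbb R$ if

- i) $\mathcal H(0)=0$, $\nabla\mathcal H(0)=0$, and $\nabla^2\mathcal H>0$ on $\mathbb X$;
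- ii) $\nabla\mathcal H(z)^Tf(z,u)<s(u,g(z,u))$ for all $(z,u)\ne(0,0)$ in $\mathbb X\times\mathbb U$;
- iii) $W[\nabla^2\mathcal H]>0$ on $\mathbb X\times\mathbb U$.

For $s=u^Ty$ we call it a *Hessian pH system*.

**Lemma 3.**

- *a) A Hessian pH system has the form (1), with coefficients that are smooth functions of state and input.*
- *b) Its linearization along any trajectory with continuous input is a pHDAE (2) with $E=I$ and $Q=\nabla^2\mathcal H$.*
- *c) Every Hessian dissipative system is incrementally dissipative. It is strictly so if $\mathbb U$ and the reachable set are bounded.*

*Proof.* a) Put $e=(\nabla\mathcal H,u)$ and $w=(-f,g)$. We need a smooth matrix function $M$ with $w=Me$ and $M+M^T>0$. Its symmetric and skew-symmetric parts then give $\begin{bmatrix}R&P\\P^T&S\end{bmatrix}$ and $\begin{bmatrix}-J&-B\\B^T&N\end{bmatrix}$.

Away from the origin $e^Tw>0$ by ii). As in [14], we can take

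$$
M=|e|^{-2}\big((e^Tw)I+we^T-ew^T\big).
$$

Near the origin $e$ is a coordinate system, and we take $M=\int_0^1\frac{\partial w}{\partial e}(\tau e)\,d\tau$. Its symmetric part at the origin is congruent to $W[\nabla^2\mathcal H](0,0)>0$. A partition of unity joins the two choices.

b) Let $Q(t)=\nabla^2\mathcal H(z(t))$ and $K=\frac12Q^{-1}\dot Q$. Define skew-symmetric $J,N$, symmetric $R,S$, and $B,P$ by

$$
J-R=(f_z+K)Q^{-1},\quad B-P=f_u,\quad B+P=Q^{-1}g_z^T,\quad S+N=g_u .
$$

Then $\dot Q=QK+K^TQ$, and the block matrix following (2) equals $W[\nabla^2\mathcal H]$.

c) Let $y_\tau$ be the response to $\tilde u+\tau v$, where $v=u-\tilde u$ and $0\le\tau\le1$. The derivative of the trajectory with respect to $\tau$ solves the linearization with $\zeta(0)=0$. By (6),

$$
\int_0^Ts(v,\partial_\tau y_\tau)\,dt\ge\mu\|v\|^2,
$$

where $\mu\ge0$ is the infimum of the least eigenvalue of $W[\nabla^2\mathcal H]$ over the reachable set and $\mathbb U$. In the bounded case $\mu>0$. Since $s$ is concave in its second argument, integration over $\tau$ gives (4). ∎

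Condition iii) is restrictive, and the physical energy need not satisfy it.

**Example 4.** The scalar system $\dot z=-\mathcal H'(z)+u$, $y=\mathcal H'(z)+u$ describes a nonlinear capacitor with two resistors and has the form (1). For $Q=\mathcal H''$ the quadratic form of $W[Q]$ is

$$
v^2+\big((\mathcal H'')^2-\tfrac12\mathcal H'''(u-\mathcal H')\big)\zeta^2 .
$$

Wherever $\mathcal H'''\ne0$, it is indefinite for large inputs of one sign.

For the exact realization we assume incremental exponential stability.

**Hypothesis 5.** The set $\mathbb U$ is compact, and (3) is given on $\mathbb R^n\times\mathbb U$, with solutions existing for all $t\ge0$. There are $c_0\ge1$ and $\omega>0$ such that any two solutions with the same input satisfy

$$
|z(t)-\tilde z(t)|\le c_0e^{-\omega t}|z(0)-\tilde z(0)| .
$$

Even under this hypothesis a change of coordinates is not enough.

**Example 6.** Take real $2\times2$ matrices $A_+,A_-$ that are uniformly exponentially stable under arbitrary switching but have no common strict quadratic Lyapunov function. Such a pair is given in [9]. Let $\mathbb U$ be the unit ball in $\mathbb R^3$, and consider

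$$
\dot z=\Big(\tfrac{1+u_1}2A_++\tfrac{1-u_1}2A_-\Big)z+\varepsilon\begin{bmatrix}u_2\\u_3\end{bmatrix},\qquad y=u+\varepsilon\begin{bmatrix}0\\z\end{bmatrix}.
$$

Uniform stability extends to time-varying convex combinations, so Hypothesis 5 holds. From rest we have $|z|\le C\varepsilon$ and $\|z-\tilde z\|\le C\varepsilon\|u-\tilde u\|$. Hence the system is strictly incrementally passive for small $\varepsilon>0$.

At $z=0$, $u=(\pm1,0,0)$, however, $W[Q]>0$ would imply $A_\pm^TQ(0)+Q(0)A_\pm<0$. So no positive definite matrix function $Q(z)$ satisfies $W[Q]>0$, whether it is a Hessian or not.

## 3 Storage matrices for the linearized systems

In this section and the next we assume Hypothesis 5 and (4) with $\mu>0$.

Let $\Phi(t,\tau,z_0)$ be the state at time $t$ of the solution with $z(\tau)=z_0$. By Hypothesis 5, the transition matrix $\partial_{z_0}\Phi$ of the linearization has operator norm at most $c_0e^{-\omega(t-\tau)}$. Integrating $\frac d{d\tau}\Phi(t,\tau,0)=-\partial_{z_0}\Phi(t,\tau,0)f(0,u(\tau))$ shows that solutions from rest satisfy

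$$
|z(t)|\le C\int_0^te^{-\omega(t-\tau)}|u(\tau)|\,d\tau . \tag{7}
$$

The closure $\mathcal K$ of the reachable set is therefore compact. It is forward invariant for every input.

We first collect the storage matrices produced by all input histories.

**Lemma 7.** *There are $\mu_1,\Lambda>0$ and a compact set $\mathcal R$ of pairs $(z,Q)$ with $0<Q\le\Lambda I$, whose projection onto the first component is $\mathcal K$, with the following property. For each $(z,Q)\in\mathcal R$ and $u\in\mathbb U$, there is a $C^1$ curve $[0,\infty)\to\mathcal R$ starting at $(z,Q)$ with velocity $(f(z,u),Q')$, where*

$$
W(z,u;Q,Q')\ge\mu_1I .
$$

*Proof.* Linearize along a solution from rest and add a forcing term, so that $\dot\zeta=f_z\zeta+f_uv+w$ with bounded $v,w$.

If $\zeta(0)=0$ and $w=0$, then $\int_0^Ts(v,\eta)\,dt\ge\mu\|v\|^2$. To see this, apply (4) to $\tau u$ and $\tau u+\varepsilon v$ with $0<\tau<1$, divide by $\varepsilon^2$, and let first $\varepsilon\to0$ and then $\tau\to1$. Continuing the input by a constant and taking $v$ supported on a short final interval, we obtain

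$$
s(v,g_uv)\ge\mu|v|^2\qquad\text{on }\mathcal K\times\mathbb U. \tag{8}
$$

In general, put $\beta=|\zeta(0)|+\|w\|$. Superposition and exponential stability give

$$
\int_0^Ts(v,\eta)\,dt\ge\tfrac\mu2\|v\|^2-C\beta^2,\qquad
\|\zeta\|^2+|\zeta(T)|^2\le C(\|v\|^2+\beta^2).
$$

For small $\mu_1\in(0,\mu)$ and large $c$, the form $\mathcal L=s(v,\eta)+c|w|^2-\mu_1(|\zeta|^2+|v|^2)$ therefore satisfies

$$
c|\zeta(0)|^2+\int_0^T\mathcal L\,dt\ge\mu_1|\zeta(T)|^2 . \tag{9}
$$

By (8), $\mathcal L$ is strictly convex in $(v,w)$. Define the symmetric matrix $\Theta(z,u,Q)$ by

$$
\tfrac12\zeta^T\Theta\zeta=\min_{v,w}\big[\mathcal L-\zeta^TQ(f_z\zeta+f_uv+w)\big],
$$

and solve the Riccati equation $\dot Q=\Theta(z,u,Q)$, $Q(0)=2cI$, along the trajectory.

The choice $w=0$ in the minimum gives $W(z,u;Q,\Theta)\ge\mu_1I$. The choice $v=0$, $w=Q\zeta/(2c)$ gives

$$
\Theta\le CI-Q^2/(4c)\le(C+c)I-Q,
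$$

so $Q(t)\le\Lambda I$ with a uniform $\Lambda$.

For a lower bound, use the minimizing $(v,w)$ as a feedback and solve backwards from an arbitrary $\zeta(T)$. Then $\frac12\zeta(T)^TQ(T)\zeta(T)$ equals the left side of (9). Thus $Q(T)\ge2\mu_1I$, and $Q$ exists for all time.

Let $\mathcal R$ be the closure of the set of all pairs $(z(t),Q(t))$, taken over all inputs and times. By continuous dependence it is forward invariant under $\dot z=f$, $\dot Q=\Theta$ for each constant input. These solutions are the required curves. ∎

Different histories may give different matrices at the same state. We work with their lower envelope.

**Definition 8.** Let $\mathcal N$ be a compact neighborhood of the origin and $\mathcal A$ a compact metric space. Let $Q_\alpha(z)>0$, $\alpha\in\mathcal A$, be smooth on $\mathcal N$, with derivatives up to order two continuous in $(\alpha,z)$. This family is a *certificate* on $\mathcal N$ if

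$$
\alpha\text{ minimizes }\langle\rho,Q_\alpha(z)\rangle\quad\Longrightarrow\quad\langle Z,W[Q_\alpha](z,u)\rangle>0 \tag{10}
$$

for all $z\in\mathcal N$, $u\in\mathbb U$, and all nonzero $Z\ge0$ of size $n+m$, where $\rho$ is the leading $n\times n$ block of $Z$. Its *envelope* is $\mathcal E(z,\rho)=\min_\alpha\langle\rho,Q_\alpha(z)\rangle$.

By compactness, the positive quantity in (10) is at least a fixed positive multiple of $\operatorname{tr}Z$. For $\rho=0$, condition (10) says only that $s(v,g_uv)$ is positive definite. By (6), certificates are preserved under changes of state coordinates.

We will use the following standard smoothing argument, cf. [13].

**Lemma 9.** *Let $\varphi$ be locally Lipschitz, $X$ smooth, and $r$ continuous. Suppose that $\nabla\varphi(z)^TX(z,u)\le r(z,u)$ for almost all $z$ and all $u\in\mathbb U$. Then the mollifications $\varphi^\varepsilon$ satisfy $\varphi^\varepsilon=\varphi+o(1)$ and $(\nabla\varphi^\varepsilon)^TX\le r+o(1)$, uniformly on compact sets.*

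*Proof.* The quantity $\nabla\varphi^\varepsilon(z)^TX(z,u)$ is an average of $\nabla\varphi(z')^TX(z,u)$ over $|z'-z|\le\varepsilon$. Since $\nabla\varphi$ is locally bounded, replacing $X(z,u)$ by $X(z',u)$ changes it by $O(\varepsilon)$. The claim follows from the continuity of $r$ and $\varphi$. ∎

Define

$$
d(z,\tilde z)=\sup_{u,\;t\ge0}e^{\omega t}|\Phi(t,0,z)-\Phi(t,0,\tilde z)| .
$$

This is a metric with $|z-\tilde z|\le d(z,\tilde z)\le c_0|z-\tilde z|$. Along two solutions with the same input, $e^{\omega t}d$ is nonincreasing.

**Lemma 10.** *There is a certificate on a compact neighborhood $\mathcal N$ of $\mathcal K$.*

*Proof.* Let $\mathcal K_1$ be the closed unit neighborhood of $\mathcal K$. Let $M_k(z,u)$ be the matrix of the form

$$
\tfrac{k\omega}2|\zeta|^2-\zeta^T(f_z\zeta+f_uv).
$$

Choose $k\ge1$ so large that $(\Lambda+2)M_k\ge-\frac{\mu_1}4I$ on $\mathcal K_1\times\mathbb U$. Next choose $r\in(0,1]$ so small that

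$$
W(z,u;\tilde Q,Q')\ge W(\tilde z,u;\tilde Q,Q')-\tfrac{\mu_1}4I \tag{11}
$$

whenever $(\tilde z,\tilde Q)\in\mathcal R$ and $|z-\tilde z|\le(\Lambda+3)r$. This is possible because the difference of the two matrices $W$ does not involve $Q'$.

Apply Lemma 9 to $(d/r)^k$. We obtain a smooth $\psi\ge0$ such that, on $\mathcal K_1\times\mathcal K_1$, we have $|\psi-(d/r)^k|\le1$ and

$$
\nabla_z\psi^Tf(z,u)+\nabla_{\tilde z}\psi^Tf(\tilde z,u)\le-k\omega\psi+\tfrac{\mu_1}2 . \tag{12}
$$

Set $\mathcal N=\{z:\operatorname{dist}(z,\mathcal K)\le r/c_0\}$ and

$$
Q_\alpha(z)=\tilde Q+\psi(z,\tilde z)I,\qquad\alpha=(\tilde z,\tilde Q)\in\mathcal R .
$$

For $\rho=0$, condition (10) follows from Lemma 7 and (11), applied at a point of $\mathcal K$ nearest to $z$.

Now let $\rho\ne0$, and let $\alpha=(\tilde z,\tilde Q)$ be a minimizer. At a point of $\mathcal K$ nearest to $z$ we have $\psi\le2$. Comparison with that point gives $\psi(z,\tilde z)\le\Lambda+2$, and hence $|z-\tilde z|\le(\Lambda+3)r$.

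Moving $\alpha$ along the curve of Lemma 7 cannot decrease $\langle\rho,Q_\alpha(z)\rangle$. Therefore

$$
\langle\rho,Q'\rangle+(\operatorname{tr}\rho)\nabla_{\tilde z}\psi^Tf(\tilde z,u)\ge0 .
$$

Together with (12), this yields

$$
\langle\rho,\partial_fQ_\alpha\rangle\le\langle\rho,Q'\rangle+\big(\tfrac{\mu_1}2-k\omega\psi\big)\operatorname{tr}\rho .
$$

Inserting this in (5) and using (11), we obtain

$$
\langle Z,W[Q_\alpha]\rangle\ge\langle Z,W(z,u;\tilde Q,Q')\rangle+\psi\langle Z,M_k\rangle-\tfrac{\mu_1}4\operatorname{tr}Z\ge\tfrac{\mu_1}4\operatorname{tr}Z .
$$

This proves (10). ∎

A certificate leads to finitely many inequalities of Lyapunov–Metzler type. Recall that positive rates $q_{ij}$, $i\ne j$, have a unique *stationary distribution*. It is the positive probability vector $\pi$ with

$$
\sum_{i\ne j}\pi_iq_{ij}(a_j-a_i)=0\qquad\text{for all vectors }a. \tag{13}
$$

**Lemma 11.** *Let a certificate on $\mathcal N$ and one of its members $Q_0$ be given. There are members $Q_1,\dots,Q_\ell$ and smooth rates $q_{ij}(z,u)>0$ such that*

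$$
W_i:=W\Big(z,u;Q_i,\ \partial_fQ_i+\sum_{j\ne i}q_{ij}(Q_j-Q_i)\Big)>0,\qquad i=0,\dots,\ell, \tag{14}
$$

*on $\mathcal N\times\mathbb U$. If $W[Q_0](0,0)>0$, then the stationary distribution of $q_{ij}(0,0)$ can be made arbitrarily close to $(1,0,\dots,0)$ without changing the $Q_i$.*

*Proof.* Every sufficiently fine finite net in $\mathcal A$ is again a certificate. Otherwise we could take violations of (10), with $\operatorname{tr}Z=1$, for finer and finer nets. A limit point would violate (10) for $\mathcal A$. Fix such a net containing $Q_0$.

Fix $i,z,u$, and suppose that no nonnegative numbers $q_{ij}$ satisfy (14). The matrices $W_i$ obtained from all such numbers form a convex set disjoint from the positive definite cone. Separation gives a nonzero $Z\ge0$ with

$$
\langle Z,W[Q_i]\rangle-\tfrac12\sum_{j\ne i}q_{ij}\langle\rho,Q_j-Q_i\rangle\le0\qquad\text{for all }q_{ij}\ge0 .
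$$

Then $i$ minimizes $\langle\rho,Q_i\rangle$ and $\langle Z,W[Q_i]\rangle\le0$, contradicting (10).

Condition (14) is open in $(z,u)$ and convex in the rates. A partition of unity therefore gives smooth nonnegative rates. Adding small constants makes them positive.

If $W[Q_0](0,0)>0$, we can choose the nonnegative rates with $q_{0j}(0,0)=0$. We then add a fixed small constant to the rates with $i\ne0$, and $\nu>0$ to those with $i=0$. Stationarity gives $\sum_{i\ne0}\pi_iq_{i0}(0,0)=\pi_0\ell\nu$, so $\pi_i\to0$ for $i\ne0$ as $\nu\to0$. ∎

## 4 Transformation to Hessians of convex functions

We call a smooth function $H$ a *strict storage function* on a set if, for some $\mu'>0$,

$$
\nabla H(z)^Tf(z,u)\le s(u,g(z,u))-\mu'(|z|^2+|u|^2) \tag{15}
$$

for all $z$ in that set and all $u\in\mathbb U$. We first find coordinates in which such a function is convex and its Hessian lies above the envelope from Lemma 10.

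**Lemma 12.** *There are a forward invariant compact neighborhood $\mathcal B\subset\mathcal N$ of $\mathcal K$, a strict storage function $H_0$ on $\mathcal B$, and smooth coordinates on $\mathcal B$ that fix the origin, with the following properties. In these coordinates $\mathcal B$ is a closed ball centered at $0$, $H_0(0)=0$, $\nabla H_0(0)=0$, and*

$$
\langle\rho,\nabla^2H_0(z)\rangle>\mathcal E(z,\rho)\qquad\text{for all }z\in\mathcal B\text{ and all nonzero }\rho\ge0 . \tag{16}
$$

*Proof.* **Step 1: the quadratic part.** Apply Lemma 11, and sum (14) at $(0,0)$ with the stationary weights $\pi_i$. Since $f(0,0)=0$, equation (13) shows that $\bar Q=\sum_i\pi_iQ_i(0)$ satisfies $W(0,0;\bar Q,0)>0$. Adding a small positive multiple of $I$ gives $Q_*>0$ with

$$
W(0,0;Q_*,0)>0,\qquad\langle\rho,Q_*\rangle>\mathcal E(0,\rho)\quad\text{for all nonzero }\rho\ge0 . \tag{17}
$$

The function $H_*=\frac12z^TQ_*z$ is a strict storage function on a small ball $|z|\le r_1$. For small $u$ this follows from (17) and Taylor's formula. For the remaining $u$ it follows by continuity from $s(u,g(0,u))\ge\mu|u|^2$, which is (4) for a constant input, $\tilde u=0$, and $T\to0$.

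**Step 2: a storage function on $\mathcal N$.** Put

$$
\mathcal J(z_0,u,T)=\int_0^T\big[\mu_2(|z|^2+|u|^2)-s(u,y)\big]\,dt,\qquad z(0)=z_0 .
$$

By (4) and (7), $\mathcal J(0,u,T)\le-\frac\mu2\|u\|^2$ for small $\mu_2>0$.

For $z_0$ in a bounded set, all trajectories remain in a bounded set. A change of $z_0$ changes $(z,y)$ by at most a constant times that change, in both $L^1$ and $L^2$. Hence $\mathcal J$ is locally Lipschitz in $z_0$, uniformly in $(u,T)$. As the integrand is quadratic in $(z,u,y)$, comparison with the solution from rest also gives

$$
\mathcal J(z_0,u,T)\le-\tfrac\mu2\|u\|^2+C|z_0|\,\|u\|+C|z_0|^2 .
$$

Thus $H_a=\sup_{u,T}\mathcal J$ is locally Lipschitz, and $0\le H_a(z)\le C|z|^2$ on bounded sets. Concatenating inputs gives $H_a(z_0)\ge\mathcal J(z_0,u,t)+H_a(z(t))$. So $H_a$ satisfies (15) almost everywhere.

Given $\delta>0$, choose a smooth cutoff $0\le\chi\le1$ that equals one near $0$, is supported in $|z|<r_1$, and satisfies $|\nabla\chi|\le\delta/|z|$. A slowly varying function of $\log|z|$ will do. Set

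$$
\hat H=\chi H_*+(1-\chi)H_a^\varepsilon .
$$

For small $\varepsilon$, the term $(H_*-H_a^\varepsilon)\nabla\chi^Tf$ is bounded by $C\delta(|z|^2+|u|^2)$, with $C$ independent of $\delta$. The errors of Lemma 9 occur only where $z$ is bounded away from zero. Choosing first $\delta$ and then $\varepsilon$ small makes $\hat H$ a strict storage function on $\mathcal N$.

**Step 3: an invariant ball.** The Lipschitz function $V_0(z)=\min_{\tilde z\in\mathcal K}d(z,\tilde z)$ is comparable to $\operatorname{dist}(z,\mathcal K)$ and satisfies $\nabla V_0^Tf\le-\omega V_0$ almost everywhere. For small $h>0$, a sufficiently fine mollification $V$ satisfies

$$
V<h\text{ on }\mathcal K,\qquad\mathcal B:=\{V\le4h\}\subset\mathcal N,\qquad\nabla V^Tf<0\text{ on }\{h\le V\le4h\}\times\mathbb U .
$$

So $\mathcal B$ is a forward invariant compact manifold with boundary.

Take smooth scalar functions $\chi_1,\chi_2$ such that $\chi_1=1$ below $2h$, $\chi_1=0$ above $3h$, $\chi_2=0$ below $h$, and $\chi_2'>0$ above $h$. Put

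$$
H_0=\chi_1(V)\hat H+\gamma\chi_2(V).
$$

On $\{V\le2h\}$ the second term only improves (15). On $\{2h\le V\le4h\}$ it enforces (15) when $\gamma$ is large. So $H_0$ is a strict storage function on $\mathcal B$. It equals $H_*$ near $0$ and is constant on $\partial\mathcal B$.

By (15) with $u=0$, the origin is the only critical point of $H_0$. Since $H_0$ decreases inwards at the boundary, its minimum is attained only at $0$ and its maximum exactly on $\partial\mathcal B$.

Using a partition of unity, choose a vector field $X$ with $\nabla H_0^TX=2H_0$ and $X(z)=z$ near $0$. Let $\operatorname{Fl}_t$ be its flow. The expression

$$
x=e^tQ_*^{1/2}\operatorname{Fl}_{-t}(z)
$$

is independent of $t$ for large $t$. It defines an injective local diffeomorphism on $\mathcal B$ with $H_0=\frac12|x|^2$. Every nonconstant forward orbit of $X$ reaches $\partial\mathcal B$, so the image is a closed ball.

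**Step 4: radial rescaling.** In the coordinates $x$, (17) and continuity give $r_0>0$ such that $\mathcal E(x,\rho)<\operatorname{tr}\rho$ for $|x|\le r_0$ and nonzero $\rho\ge0$. There is also $\Lambda_1$ with $\mathcal E(x,\rho)<\Lambda_1\operatorname{tr}\rho$ on the whole ball.

Choose a smooth nondecreasing function $b(\tau)$ that vanishes near $0$ and satisfies $e^{b}\ge\Lambda_1$ and $\tau b'\ge\Lambda_1$ for $\tau\ge r_0$. Define $r(\tau)$ by $\tau r'=e^{-b}r$, with $r(\tau)=\tau$ near $0$. Use $r(|x|)\,x/|x|$ as the new coordinate.

With $\tau=|x|$ we have $dH_0/dr=e^b\tau^2/r$. The Hessian of $H_0$ in the new coordinates, pulled back to the coordinates $x$, therefore has the tangential and radial eigenvalues

$$
\frac r{\tau^2}\frac{dH_0}{dr}=e^b,\qquad r'\frac d{d\tau}\frac{dH_0}{dr}=2-e^{-b}+\tau b' .
$$

Both are at least $1$ everywhere and at least $\Lambda_1$ for $\tau\ge r_0$. This proves (16). ∎

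From now on $z$ denotes the coordinates of Lemma 12.

The derivative of a Hessian is a symmetric tensor, so a Hessian cannot in general agree with $Q_\alpha$ to first order. Condition (10), however, tests this derivative against only one matrix $\rho$. We exploit this by using a different function for each $\rho$.

**Lemma 13.** *There is a certificate on $\mathcal B$ that contains $\nabla^2H_0$ and whose other members are Hessians of polynomials of degree four.*

*Proof.* Let $\mathcal S=\{\rho\ge0:|\rho|=1\}$. For $(\alpha,z_0,\rho_0)\in\mathcal A\times\mathcal B\times\mathcal S$, define $l\in\mathbb R^n$ by

$$
\big((\operatorname{tr}\rho_0)I+2\rho_0\big)l=\nabla_z\langle\rho_0,Q_\alpha(z)\rangle\big|_{z=z_0}.
$$

With $w=z-z_0$ and constants $\kappa,\gamma>0$, put

$$
H(z)=\tfrac12w^T\big(Q_\alpha(z_0)-\kappa\rho_0\big)w+\tfrac12(l^Tw)|w|^2+\tfrac\gamma4|w|^4 .
$$

Its coefficients depend continuously on $(\alpha,z_0,\rho_0)$. Taylor's formula gives, uniformly in the index,

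$$
\nabla^2H(z)-Q_\alpha(z)=-\kappa\rho_0+L(w)+O(|w|^2)+\gamma\big(|w|^2I+2ww^T\big), \tag{18}
$$

where the remainder does not depend on $\kappa$ or $\gamma$, and

$$
L(w)=(l^Tw)I+lw^T+wl^T-\partial_wQ_\alpha(z_0).
$$

The choice of $l$ means that $\langle\rho_0,L(w)\rangle=0$ for all $w$. For $\rho\in\mathcal S$ we have $\operatorname{tr}\rho\ge1$ and $1-\langle\rho,\rho_0\rangle=\frac12|\rho-\rho_0|^2$. Hence

$$
\langle\rho,\nabla^2H(z)-Q_\alpha(z)\rangle+\kappa\ge\tfrac\kappa2|\rho-\rho_0|^2-C|\rho-\rho_0|\,|w|+(\gamma-C)|w|^2 .
$$

Given $\kappa$, choose $\gamma$ so large that the right side is positive unless $(z,\rho)=(z_0,\rho_0)$. In that case both sides vanish.

Taking $\rho$ of rank one shows that $\nabla^2H\ge Q_\alpha-\kappa I$ on $\mathcal B$, which is positive definite for small $\kappa$. For $\rho\in\mathcal S$, the new family has envelope $\mathcal E(z,\rho)-\kappa$. Its minimizers at $(z,\rho)$ are exactly the indices $(\alpha,z,\rho)$ for which $\alpha$ is a minimizer of the old family.

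For such an index, (18) gives

$$
\nabla^2H(z)=Q_\alpha(z)-\kappa\rho,\qquad\langle\rho,\partial_f\nabla^2H\rangle=\langle\rho,\partial_fQ_\alpha\rangle .
$$

If the leading block of $Z$ is a positive multiple of $\rho$, it follows from (5) that

$$
\langle Z,W[\nabla^2H]\rangle\ge\langle Z,W[Q_\alpha]\rangle-C\kappa\operatorname{tr}Z,
$$

where $C$ depends only on $f_z$ and $f_u$. This is positive for small $\kappa$. If the leading block is zero, (10) is unchanged.

Finally, add $\nabla^2H_0$ as an isolated member. By (16) it is positive definite and is never a minimizer for $\rho\ne0$. ∎

## 5 Port-Hamiltonian realization

**Theorem 14.** *Suppose that (3) satisfies Hypothesis 5. For either supply, the following are equivalent.*

- *i) The system is strictly incrementally dissipative.*
- *ii) There is a finite-dimensional Hessian dissipative system with input set $\mathbb U$ and bounded reachable set that has the same response as (3) to every input.*

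*The state domain in ii) can be taken to be the product of a closed ball in $\mathbb R^n$ and a Euclidean space. For $s=u^Ty$, the realization has the form (1), and its linearizations have the form (2) with $E=I$ and $Q=\nabla^2\mathcal H$, for the same Hamiltonian $\mathcal H$.*

*Proof.* The implication ii) ⇒ i) and the last assertion follow from Lemma 3. Assume i).

Lemmas 11–13 give functions $H_0,\dots,H_\ell$ on $\mathcal B$ and smooth positive rates such that (14) holds with $Q_i=\nabla^2H_i>0$. Subtracting affine functions, we may assume that $H_i(0)=0$ and $\nabla H_i(0)=0$. Let $\pi$ be the stationary distribution of $q^0_{ij}=q_{ij}(0,0)$.

The quadratic part of (15) shows that $W[\nabla^2H_0](0,0)>0$. By Lemma 11 we can therefore take $\pi_0$ as close to one as we wish. For $H_\pi=\sum_i\pi_iH_i$ we have

$$
|(\nabla H_\pi-\nabla H_0)^Tf|\le C(1-\pi_0)(|z|^2+|u|^2).
$$

We fix the rates so that $H_\pi$ is a strict storage function on $\mathcal B$.

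**The realization.** Append to (3) the equations

$$
\dot p_j=\sum_{i\ne j}\big(p_iq_{ij}(z,u)-p_jq_{ji}(z,u)\big),\qquad j=0,\dots,\ell, \tag{19}
$$

for a positive probability vector $p$. They do not affect $z$ or $y$. Equivalently,

$$
\sum_ja_j\dot p_j=\sum_{i\ne j}p_iq_{ij}(a_j-a_i)\qquad\text{for all vectors }a. \tag{20}
$$

The rates are bounded above and below by positive constants, so $\dot p_j\ge c(1-p_j)-Cp_j$ with $c>0$. Thus $p$ remains positive. For $p(0)=\pi$ it stays in a compact subset of the open simplex that does not depend on the input.

Take as state $x=(z,\theta)$ in

$$
\mathbb X=\mathcal B\times\{\theta\in\mathbb R^{\ell+1}:\pi^T\theta=0\}.
$$

For $\varepsilon>0$, define

$$
\mathcal H(z,\theta)=\varepsilon\log\sum_{i=0}^\ell\pi_i\exp\frac{H_i(z)+\theta_i}\varepsilon,\qquad
p_i=\pi_i\exp\frac{H_i(z)+\theta_i-\mathcal H}\varepsilon . \tag{21}
$$

Solving for $\theta_i$ and using $\pi^T\theta=0$ gives

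$$
\theta_i=\mathcal H-H_i(z)+\varepsilon\log\frac{p_i}{\pi_i},\qquad
\mathcal H=H_\pi(z)+\varepsilon\mathcal D(p),\qquad
\mathcal D(p)=\sum_i\pi_i\log\frac{\pi_i}{p_i}. \tag{22}
$$

Hence $(z,\theta)\mapsto(z,p)$ is a diffeomorphism from $\mathbb X$ onto the product of $\mathcal B$ and the open simplex. It maps $0$ to $(0,\pi)$. In the coordinates $x$, equations (3) and (19) form a smooth system on the invariant set $\mathbb X$, with an equilibrium at the origin, a bounded reachable set, and the original responses. It remains to verify the three conditions of Definition 2.

**Condition i).** Clearly $\mathcal H(0)=0$, and $\nabla\mathcal H(0)=0$ because $\nabla H_i(0)=0$ and $\pi^T\theta=0$.

For a variation $\delta x=(\zeta,\delta\theta)$, put $\xi_i=\delta p_i/p_i$. By (21), $\varepsilon\xi_i$ is the deviation of $\nabla H_i^T\zeta+\delta\theta_i$ from its mean with respect to $p$. Differentiating (21) twice therefore gives

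$$
\delta x^T\nabla^2\mathcal H\,\delta x=\sum_ip_i\,\zeta^TQ_i\zeta+\varepsilon\mathcal I,\qquad\mathcal I=\sum_ip_i\xi_i^2 . \tag{23}
$$

This is positive for $\delta x\ne0$.

**Condition ii).** Put $r_{ij}=p_i\pi_j/(\pi_ip_j)$. Equation (20) with $a_j=-\pi_j/p_j$ gives $\dot{\mathcal D}=\sum_{i\ne j}\pi_iq_{ij}(1-r_{ij})$. Equation (13) with $a_j=\log(\pi_j/p_j)$ gives $\sum_{i\ne j}\pi_iq^0_{ij}\log r_{ij}=0$. Therefore

$$
\dot{\mathcal D}=\sum_{i\ne j}\pi_i\big[q_{ij}(1-r_{ij})+q^0_{ij}\log r_{ij}\big]
\le\sum_{i\ne j}\pi_i\frac{(q_{ij}-q^0_{ij})^2}{q_{ij}}\le C(|z|^2+|u|^2).
$$

The first inequality uses $\log r\le(rq/q^0-1)+(q^0/q-1)$. The constant $C$ depends on neither $p$ nor $\varepsilon$.

Since $H_\pi$ satisfies (15), formula (22) gives $\dot{\mathcal H}<s(u,y)$ for $(z,u)\ne0$, provided that $\varepsilon$ is small. If $(z,u)=0$ and $p\ne\pi$, then $q_{ij}=q^0_{ij}$ and some $r_{ij}\ne1$. In this case $\dot{\mathcal H}=\varepsilon\dot{\mathcal D}<0=s(u,y)$.

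**Condition iii).** Along a linearization, (6), (14) and (20) give

$$
\frac d{dt}\,\tfrac12\sum_ip_i\,\zeta^TQ_i\zeta
=s(v,\eta)-\sum_ip_i\begin{bmatrix}\zeta\\v\end{bmatrix}^TW_i\begin{bmatrix}\zeta\\v\end{bmatrix}
\le s(v,\eta)-\mu_3(|\zeta|^2+|v|^2), \tag{24}
$$

with $\mu_3>0$ independent of $p$ and $\varepsilon$.

Next, $\dot{\mathcal I}=2\sum_j\xi_j\,\delta\dot p_j-\sum_j\xi_j^2\dot p_j$. Let $\delta q_{ij}$ be the derivative of $q_{ij}$ in the direction $(\zeta,v)$. Using (20) and its linearization, we find

$$
\dot{\mathcal I}=\sum_{i\ne j}p_i\big[-q_{ij}(\xi_j-\xi_i)^2+2\,\delta q_{ij}(\xi_j-\xi_i)\big]
\le\sum_{i\ne j}p_i\frac{(\delta q_{ij})^2}{q_{ij}}\le C(|\zeta|^2+|v|^2).
$$

Again $C$ depends on neither $p$ nor $\varepsilon$. For small $\varepsilon$, this estimate, (23) and (24) show that

$$
\frac d{dt}\,\tfrac12\,\delta x^T\nabla^2\mathcal H\,\delta x<s(v,\eta)
$$

whenever $(\zeta,v)\ne0$. If $(\zeta,v)=0$ and $\delta x\ne0$, then $\xi$ is nonzero and has mean zero, so it is not constant. Then $\dot{\mathcal I}<0$, and the same strict inequality holds. By (6), $W[\nabla^2\mathcal H]>0$. ∎

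For the scattering supply, condition i) of Theorem 14 says that the incremental $L^2$ gain is less than one. So the theorem also contains a bounded real lemma.

The theorem applies to the regularization problem of [4]. Eliminating the constraints of a nonlinear pHDAE does not by itself preserve the structure, because the restriction of a Hessian to a curved constraint manifold need not be a Hessian. Under the following assumptions the structure can be restored, at the cost of an arbitrarily small resistance at the port.

**Corollary 15.** *Consider a smooth nonlinear pHDAE $F(x,\dot x,u)=0$, $y=G(x,u)$ of any index, with $\nabla^2\mathcal H\ge0$. Suppose that there are a system (3) satisfying Hypothesis 5 and a smooth map $\Psi$ such that, for every smooth input and every solution $z$ of (3), $x=\Psi(z,u)$ solves the pHDAE with the same output. Then, for every $\nu>0$, the responses $y+\nu u$ are those of a Hessian pH system without constraints.*

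*Proof.* Solutions of (2) satisfy $\frac d{dt}\frac12x^TQ^TEx\le u^Ty$, see [4, Section 3]. For smooth inputs that vanish at $t=0$, the interpolation argument of Lemma 3 c) therefore gives (4) with $\mu=0$. These inputs are dense in the $L^2(0,T)$ norm, and the responses of (3) depend continuously on the input. So (4) holds for all inputs. For the output $y+\nu u$ it holds with $\mu=\nu$, and Theorem 14 applies. ∎

## 6 Systems without a state space model

Introduce the scattering variables $a=\frac12(u+y)$ and $b=\frac12(u-y)$, so that $u^Ty=|a|^2-|b|^2$. Let $\mathcal T$ map locally bounded measurable signals $a:[0,\infty)\to\mathbb R^m$ to locally square integrable signals $b$. All signals are extended by zero to negative times.

We call $\mathcal T$ *time-invariant* if it commutes with right shifts. This implies $\mathcal T0=0$. We call it *incrementally passive* if

$$
\|\mathcal Ta-\mathcal T\tilde a\|\le\|a-\tilde a\|\qquad\text{on every interval }(0,T). \tag{25}
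$$

This implies causality.

**Theorem 16.** *The operator $\mathcal T$ is time-invariant and incrementally passive if and only if there is a sequence of Hessian dissipative systems, for the scattering supply and with $\mathbb U=\mathbb R^m$, whose responses converge to $\mathcal Ta$ in $L^2(0,T)$ for every input $a$ and every $T$. The systems can be chosen to be Hessian pH systems in the variables $u=a+b$, $y=a-b$.*

*Proof.* The responses of Hessian dissipative systems are time-invariant and satisfy (25) by Lemma 3. Both properties pass to limits.

For the converse, all operators involved satisfy (25). By density and a diagonal argument, it suffices to approximate $\mathcal T$ on one interval $(0,T)$ and on finitely many continuous inputs with compact support in $(0,\infty)$.

**Step 1: finitely many delays.** Fix $h>0$ and $L\in\mathbb N$. Given $v_1,\dots,v_L\in\mathbb R^m$, apply $\mathcal T$ to the step function with value $v_k$ on $[(k-1)h,kh)$. Let $\Gamma_k$ be the mean of the output on that interval. Then $\Gamma_k$ depends only on $v_1,\dots,v_k$, and $\Gamma=(\Gamma_1,\dots,\Gamma_L)$ is $1$-Lipschitz with $\Gamma(0)=0$. Define the causal operator

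$$
(\mathcal T_\Gamma a)(t)=\frac1L\sum_{k=1}^L\Gamma_k\big(a(t-(k-1)h),\dots,a(t)\big).
$$

Write $v^\tau=(a(\tau),\dots,a(\tau+(L-1)h))$. For inputs with compact support, Jensen's inequality and the substitution $\tau=t-(k-1)h$ give

$$
\int_{\mathbb R}|\mathcal T_\Gamma a-\mathcal T_\Gamma\tilde a|^2dt
\le\frac1L\int_{\mathbb R}|\Gamma(v^\tau)-\Gamma(\tilde v^\tau)|^2d\tau
\le\int_{\mathbb R}|a-\tilde a|^2dt . \tag{26}
$$

By causality, $\mathcal T_\Gamma$ satisfies (25).

Let $a$ be one of the chosen inputs, and let $a^t$ be its sample-and-hold approximation on the grid $t+h\mathbb Z$. By time invariance and causality, each term $\Gamma_k$ with $(k-1)h>t$ equals

$$
b_h(t)=\frac1h\int_t^{t+h}(\mathcal Ta^t)(\tau)\,d\tau .
$$

The remaining terms are bounded, and there are at most $T/h+1$ of them. Hence $\mathcal T_\Gamma a\to b_h$ uniformly on $[0,T]$ as $L\to\infty$. Writing $t=\tau+jh$ with $0\le\tau<h$, and using Jensen's inequality and (25), we obtain

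$$
\int_0^T\Big|b_h(t)-\frac1h\int_t^{t+h}\mathcal Ta\Big|^2dt\le\sup_{0\le\tau<h}\int_0^\infty|a^\tau-a|^2dt .
$$

The right side tends to zero with $h$, so $b_h\to\mathcal Ta$ in $L^2(0,T)$. Fix $h$ and $L$ to achieve the desired accuracy.

**Step 2: finitely many states.** Mollify $\Gamma$, subtract its value at zero, and multiply it by a number $\vartheta<1$. Also replace $a$ by $\phi*a$, where $\phi$ is a probability density on a short interval $(0,\delta)$. These changes can be made to affect the chosen responses arbitrarily little.

By (26), the resulting causal operator has incremental gain at most $\vartheta$. It has the form

$$
b=\Xi(\phi_1*a,\dots,\phi_L*a),
$$

where the $\phi_k$ are right shifts of $\phi$. The map $\Xi$ is smooth, vanishes at zero, and has bounded first and second derivatives.

Choose a smooth bounded $1$-Lipschitz map $\sigma:\mathbb R^m\to\mathbb R^m$ that is the identity on a ball centered at $0$ containing the values of the chosen inputs. Let $\mathbb U_0$ be a compact ball centered at $0$ that contains the range of $\sigma$.

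As in the approximation of fading memory operators [5], replace each $\phi_k$ by a finite linear combination $\tilde\phi_k$ of decaying exponentials. Such combinations are dense in $L^1(0,\infty)$. For $a$ with values in $\mathbb U_0$, the derivatives of the old and new operators in a direction $v$ differ in $L^2(0,T)$ by at most

$$
C\sum_k\|\phi_k-\tilde\phi_k\|_{L^1}\,\|v\| .
$$

This follows from Young's inequality and the bounds on $\Xi'$ and $\Xi''$. For a sufficiently good approximation, the new operator is therefore close to the old one and has incremental gain less than one on these inputs.

It is the response of a system $\dot z=A_0z+B_0a$, $b=\Xi(C_0z)$ with a Hurwitz matrix $A_0$. So Hypothesis 5 holds with input set $\mathbb U_0$.

**Step 3: realization.** The construction in Theorem 14 gives a Hessian dissipative realization $\dot x=F(x,a)$, $b=G(x)$ with input set $\mathbb U_0$. Replace $F(x,a)$ by $F(x,\sigma(a))$. This admits all $a\in\mathbb R^m$ and leaves the chosen responses unchanged.

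Conditions ii) and iii) of Definition 2 persist, because their margins gain the nonnegative terms $|a|^2-|\sigma(a)|^2$ and $|v|^2-|\sigma'(a)v|^2$. These terms are positive when a nonzero $a$ or $v$ is mapped to zero.

In the variables $u,y$ the system reads

$$
\dot x=F\big(x,\sigma(u-G(x))\big),\qquad y=u-2G(x).
$$

The map $(x,u)\mapsto(x,a)$ is a diffeomorphism that fixes the origin. The identity $u^Ty=|a|^2-|b|^2$ holds for the signals and for their variations. Hence this is a Hessian pH system. ∎

## Conclusion

A positive real lemma has been derived for nonlinear systems whose linearizations are port-Hamiltonian. For smooth, incrementally exponentially stable systems with inputs in a compact ball, strict incremental passivity yields an exact realization in which one strictly convex Hamiltonian serves the system and all its linearizations. Every time-invariant operator that is incrementally passive in scattering variables is a limit of such systems on finite time intervals.

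The Hamiltonian is constructed from the model and need not be its physical energy. No bound on the number of additional states has been obtained. Exact realization without strictness, or for inputs of unbounded amplitude, is not covered by Theorem 14.
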